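\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Deq}{\mathbb{D}_{=}}
\newcommand{\Dlt}{\mathbb{D}_{<}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\U}{\mathtt{U}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\LTL}{\mathrm{LTL}^{\downarrow}_1}
\newcommand{\ARA}{\mathrm{1ARA}_1}
\newcommand{\cmp}{\mathrm{cmp}}
\newcommand{\dist}{\mathrm{dist}}

\title{A Lindstr\"om Theorem for Freeze LTL\\ over Finite Data Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over finite words with linearly ordered data, consider the extensions of future-time LTL with $1$ freeze register which are effectively closed under Boolean operations, `always', and preimages under finite-state relabelling and erasing. We prove that among those with decidable satisfiability there is a most expressive one, namely one-way alternating automata with $1$ register. Adding to the logic any language which they do not recognise, together with its preimages, causes undecidability. For data with equality only, we prove the same maximality assuming closure also under a form of left quotient. Without that assumption, we classify all added languages apart from one explicitly described case. The proofs rest on a Myhill--Nerode characterisation of the automata, which holds for both kinds of data.
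\end{abstract}

\section{Introduction}

\subsubsection*{Context}

Each position of a data word carries a letter from a finite alphabet and a datum from an infinite set. Since Kaminski and Francez \cite{KF94} introduced register automata, many formalisms have been proposed as the counterpart of the regular languages for such words \cite{NSV04,BDMSS11,BS10}. The recurring difficulty is to combine expressiveness, negation and decidability.

Demri and Lazi\'c \cite{DL09} put forward the class $\ARA$ of one-way alternating automata with $1$ register. It is closed under Boolean operations, and it contains $\LTL(\X,\U)$, which is future-time linear temporal logic with the freeze quantifier and $1$ register. They proved that its nonemptiness problem is decidable over finite words, and that a second register or access to the past makes it undecidable.

The border has since been explored one feature at a time. Decidability survives a linear order on the data \cite{FHL10,Fig12}. It survives certain quantifiers over data, but not their duals \cite{Fig12}. Undecidability was sharpened to logics without `next' \cite{FS09}, and the orders on attributes which keep a multi-attribute version decidable were determined in \cite{DT16}. For two-variable logic, whose expressiveness is incomparable, Guha, Manuel and Rishal \cite{GMR26} classified the extensions by guarded regular predicates. Each of these results concerns a prescribed family of features. They leave open whether some other feature gives a robust decidable class beyond $\ARA$, and so whether $\ARA$ is a canonical notion of regularity.

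Questions of that kind are answered by maximality theorems in the style of Lindstr\"om \cite{Lin69}. Over finite alphabets, Zetzsche, Kuske and Lohrey \cite{ZKL17} showed that Boolean operations and rational transductions generate the whole arithmetical hierarchy from any nonregular language. Boja\'nczyk, Kelmendi, Stefa\'nski and Zetzsche \cite{BKSZ20} obtained an analogue for infinite words. These are the closest precedents for our work. Their proofs alternate projection with complement. That is not available here, since closing $\ARA$ itself under those two operations already captures the undecidable universality problem for nondeterministic register automata \cite{NSV04}.

\subsubsection*{Contribution}

All words in this paper are finite. A \emph{filter} is a deterministic finite-state transducer which relabels or erases positions and leaves their data alone. For a data language $L$, let $\LTL[L]$ extend $\LTL(\X,\U)$ by atomic formulae which say that a given filter maps the current suffix into $L$. We assume nothing about $L$ except invariance under the automorphisms of the data domain. It need not even be computable.

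Our main result (Theorem~\ref{th:ordered}) is that, over linearly ordered data,
\begin{center}
\emph{satisfiability for $\LTL[L]$ is decidable if and only if $L$ is in $\ARA$.}
\end{center}
Consequently, $\ARA$ includes every class with decidable nonemptiness which effectively contains $\LTL(\X,\U)$ and is effectively closed under Boolean operations, `always' and preimages under filters. It is itself such a class.

For languages which depend only on equality of data, as in \cite{DL09}, we obtain two exact descriptions of the original class of Demri and Lazi\'c (Theorem~\ref{th:equality}). It consists of those languages which can be added to the logic with order comparisons without losing decidability. It is also the largest decidable class, with no order anywhere, which has the closure properties above and is closed under guarded left quotients. With neither order nor quotients, we prove the displayed equivalence for all $L$ outside one case, which remains open (see Figure~\ref{f:table}).

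The proofs use two parameters of the residuals of a language. \emph{Depth} measures how long a prefix may be needed to tell two suffixes apart. \emph{Width} measures how many kinds of data a suffix distinguishes. We show that $\ARA$ consists exactly of the languages for which both are finite (Theorem~\ref{th:char}). Infinite width gives undecidability by a Ramsey argument, which extracts arbitrarily long definable paths from the language.

Infinite depth is more delicate. The logic can only simulate counters which suffer losses, and a pair of suffixes which is hard to distinguish cannot store anything. However, such a pair can force a loop to run many times, so many that one iteration must be free of losses. We use that iteration to certify a pair which is harder still. Repeating this yields unboundedly large reliable computations.

\subsubsection*{Organisation}

Section~\ref{s:prelim} contains the definitions, and Section~\ref{s:char} the characterisation by depth and width. Decidability is treated in Section~\ref{s:upper} and undecidability in Section~\ref{s:lower}. The maximality theorems are assembled in Section~\ref{s:max}, and Section~\ref{s:concl} summarises the classification.

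\section{Preliminaries}
\label{s:prelim}

\subsection{Data Words}

Data are rational numbers. We consider two \emph{domains}: $\Deq=(\Q,=)$, whose \emph{comparisons} are $=$ and $\neq$, and $\Dlt=(\Q,<)$, whose comparisons are $<$, $=$ and $>$. A statement which names no domain applies to both. We write $\cmp(d,e)$ for the comparison $\bowtie$ such that $d\bowtie e$. The \emph{type} of a tuple of data is the matrix of comparisons between its entries. Two tuples have the same type iff an automorphism of the domain maps one to the other.

A \emph{data word} over a finite alphabet $\Sigma$ is an element of $(\Sigma\times\Q)^*$. It is \emph{over} $A\subseteq\Q$ if its data belong to $A$. A \emph{language} is a set of data words over one alphabet which is invariant under automorphisms. Every language over $\Deq$ is thus also a language over $\Dlt$.

A \emph{coloured set} $(A,c)$ is a finite set $A\subseteq\Q$ with a map $c$ to a finite set of colours. Embeddings of coloured sets preserve colours and comparisons. For a fixed set of colours, embeddability is a well-quasi-order, by Dickson's Lemma over $\Deq$ and Higman's Lemma over $\Dlt$.

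\subsection{LTL over Data Words and Its Extensions}

The formulae of $\LTL(\X,\U)$ are as follows, where $a$ is a letter and $\bowtie$ a comparison:
\[
\phi ::= a \mid \top \mid \neg\phi \mid \phi\wedge\phi \mid \X\phi \mid \phi\,\U\,\phi \mid {\downarrow}\phi \mid {\uparrow^{\bowtie}}
\]
The operators `next', `until' and the derived `always' ($\G$) have their usual meanings. The quantifier $\downarrow$ stores the current datum, and $\uparrow^{\bowtie}$ holds iff the stored datum is in relation $\bowtie$ to the current one. A sentence is a formula in which every $\uparrow^{\bowtie}$ is below some $\downarrow$. It defines the language of all nonempty words which satisfy it at the first position.

A \emph{filter} $f$ is a deterministic finite automaton which reads the letters of a data word from left to right. Each transition either erases the current position or gives it a new letter, keeping its datum. For a language $L$, the logic $\LTL[L]$ has an additional atomic formula $f^{-1}(L)$ for every filter $f$ into the alphabet of $L$. It holds at a position iff $f$ maps the suffix which starts there into $L$.

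\begin{definition}
\label{d:logic}
A \emph{logic} is a set of finitely presented sentences, each denoting a language, such that:
\begin{itemize}
\item sentences of $\LTL(\X,\U)$ can be effectively translated into it;
\item it is effectively closed under complement, intersection and $\G$, where $\G L$ consists of the words whose nonempty suffixes are all in $L$;
\item it is effectively closed under preimages by filters.
\end{itemize}
It is \emph{decidable} if satisfiability of its sentences is.
\end{definition}

Over $\Deq$, we shall consider one more operation. For $L$ over $\Sigma$ and a letter $\sharp\notin\Sigma$, the \emph{guarded quotient} $\partial L$ consists of all words $(\sharp,d_1)\cdots(\sharp,d_n)\,u$ such that $wu\in L$ for some $w\in(\Sigma\times\{d_1,\dots,d_n\})^*$. This is the left quotient by all words, except that the data available to the removed prefix are displayed in its place.

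\subsection{Register Automata}

We use the presentation from \cite{FHL10}, which over $\Deq$ is equivalent to that in \cite{DL09}. An automaton in $\ARA$ has a finite set $Q$ of locations, an initial location $q_I$ and a set of final locations. For each location $q$, letter $a$ and comparison $\bowtie$, it has a positive Boolean formula $\delta(q,a,\bowtie)$ over $Q\times\{\mathsf{keep},\mathsf{store}\}$.

The empty word is accepted from $(q,d)$ iff $q$ is final. A word $(a,e)u$ is accepted from $(q,d)$ iff $\delta(q,a,\cmp(d,e))$ is true, where $(q',\mathsf{keep})$ and $(q',\mathsf{store})$ mean that $u$ is accepted from $(q',d)$ and from $(q',e)$ respectively. The automaton starts in $q_I$ with the first datum of the word, if any. We also write $\ARA$ for the class of recognised languages.

\begin{theorem}[\cite{DL09} for $\Deq$; \cite{FHL10,Fig12} for $\Dlt$]
\label{th:known}
Nonemptiness for $\ARA$ is decidable, and sentences of $\LTL(\X,\U)$ translate effectively to equivalent automata in $\ARA$.
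\end{theorem}

As over finite alphabets \cite{CKS81}, alternation becomes determinism when words are read backwards. A \emph{colourer} assigns to every word $u$ a map $c_u$ from $\Q$ to a fixed finite set of colours, so that $c_\varepsilon$ is constant and, for a fixed function $\tau$,
\[
c_{(a,e)u}(d)=\tau\big(a,\,c_u(e),\,c_u(d),\,\cmp(d,e)\big).
\]
Some colours are accepting. A nonempty word $u$ is accepted iff $c_u$ gives its first datum an accepting colour.

\begin{lemma}
\label{l:colourer}
A language is in $\ARA$ iff its nonempty words are those accepted by some colourer.
\end{lemma}

\begin{proof}
Given an automaton, let $c_u(d)$ be the set of all $q$ such that $u$ is accepted from $(q,d)$.

Conversely, take the colours as locations, with only the value of $c_\varepsilon$ final. Let $\delta(\eta',a,\bowtie)$ be the disjunction of all $(\gamma,\mathsf{store})\wedge(\eta,\mathsf{keep})$ with $\tau(a,\gamma,\eta,\bowtie)=\eta'$. Then $u$ is accepted from $(\eta,d)$ iff $c_u(d)=\eta$. Add an initial location whose transitions are the disjunctions of those of the accepting colours, and make it final iff $\varepsilon$ is in the language.
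\end{proof}

\subsection{Depth and Width}

Fix a language $L$ over $\Sigma$. A word $w$ \emph{distinguishes} $u$ and $v$ if exactly one of $wu$ and $wv$ is in $L$. For finite $A\subseteq\Q$, let $\dist_A(u,v)$ be the least length of a word over $A$ which distinguishes $u$ and $v$, or $\infty$ if there is none. Shrinking $A$ cannot decrease it. We say that $L$ has \emph{finite depth} if the finite values of $\dist_A(u,v)$ have a bound independent of $u$, $v$ and $A$. This notion does not refer to the domain.

Under a colouring of its data, the \emph{profile} of a word consists of its sequence of letters, the sequence of colours of its data, and the type of its sequence of data. A colouring of $A$ is \emph{$k$-adequate} for $u$ if, for words $w$ over $A$ of length at most $k$, whether $wu\in L$ depends only on the profile of $w$. Let $N_L(k)\in\N\cup\{\infty\}$ be the least number of colours with which every finite $A$ can be coloured $k$-adequately for every $u$. We say that $L$ has \emph{finite width} if every $N_L(k)$ is finite, and \emph{bounded width} if $\sup_k N_L(k)$ is finite.

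\begin{example}
\label{ex:two}
The two sources of undecidability over finite words in \cite[Theorem~5.4]{DL09}, the past and a second register, illustrate the two parameters.

Let $L_1$ say that every $b$ is preceded by an $a$ with the same datum. Its width is bounded by $2$: colour a datum according to whether it has an unmatched $b$ in $u$. Its depth is infinite, since $\dist_{\{1,\dots,n\}}(u,\,u(b,0))=n$ for $u=(b,1)\cdots(b,n)$.

Let $L_2$ say that the first two data occur again, consecutively and in the same order. For $u=(a,1)\cdots(a,n)$, a $2$-adequate colouring of $\{1,\dots,n\}$ cannot colour $(i,i+1)$ and $(j,j+1)$ alike when $i<j$, as it would then confuse $(i,i+1)$ with $(i,j+1)$. Hence $N_{L_2}(2)=\infty$.
\end{example}

\section{Automata with $1$ Register versus Depth and Width}
\label{s:char}

Finite width provides a colouring for each word separately, whereas a colourer must update its colouring without knowing which colours are still in use. We bridge the gap by decomposing downward-closed sets into ideals. Such decompositions were used to obtain finite automata from well-structured systems in \cite{CLM18}.

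\begin{theorem}
\label{th:char}
A language is in $\ARA$ iff it has finite depth and finite width. In that case its width is bounded.
\end{theorem}

\begin{proof}
Suppose $L$ is given by a colourer. By induction on a nonempty word $w$, whether $wu\in L$ is a function of the profile of $w$ under $c_u$, and that function does not depend on $u$. So $c_u$ is $k$-adequate for all $k$. Now colour a finite set $A$ by the pairs $(c_u(d),c_v(d))$. Having a distinguishing word of a given positive length is a property of this coloured set, and it is preserved by embeddings. Among the coloured sets which have such a word of some length, only finitely many are minimal, up to isomorphism. So the depth is finite.

For the converse, let $K$ bound the finite distances, and suppose $N=N_L(K)$ is finite. The \emph{view} of $u$ on $A$ is the set of all words $w$ over $A$ of length at most $K$ such that $wu\in L$. By the choice of $K$:
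\begin{itemize}
\item[(I)] if $u$ and $v$ have the same view on $A$, then no word over $A$ distinguishes them.
\end{itemize}

A \emph{template} $\theta$ over a finite set $C$ of colours is a set of profiles of length at most $K$. Let $\theta[A,c]$ be the set of words over $A$ whose profile under $c$ is in $\theta$. A word \emph{realises} $\theta[A,c]$ if that is its view on $A$.

A \emph{shape} over $C$ is a partition of $C$ into a sequence of blocks, where some colours which form singleton blocks are declared \emph{unique}. A coloured set \emph{fits} the shape if it uses each unique colour at most once and, over $\Dlt$, greater data never have colours in earlier blocks. A \emph{scheme} is a template $\theta$ with a shape, such that $\theta[A,c]$ is realised by some word whenever $(A,c)$ fits.

\begin{itemize}
\item[(II)] There is a finite set $\mathcal S$ of schemes such that every view on a finite set $A$ equals $\theta[A,c]$ for some scheme in $\mathcal S$, with template $\theta$, and some fitting $(A,c)$.
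\end{itemize}
Indeed, every view is of the form $\theta[A,c]$ for one of the finitely many templates over $N$ colours. For each of them, the class of all $(A,c)$ such that $\theta[A,c]$ is realised is downward closed under embeddings.

Over $\Dlt$, that class is a subword-closed set of strings of colours. It is therefore a finite union of products of expressions $(\gamma+\varepsilon)$ and $\Gamma^*$ \cite{ACBJ04}. Renaming apart the colours in different factors turns each product into a shape. Over $\Deq$, the class is a downward-closed subset of $\N^N$, so it is a finite union of sets $\{x: x\le m\}$ with $m\in(\N\cup\{\omega\})^N$. We replace a colour with finite bound $j$ by $j$ unique colours. In both cases, the template treats the new colours as it treated their originals. This proves (II).

Next we describe the effect of prepending one position. For $e\in A$, let $c^e(d)=(c(d),\cmp(d,e))$.
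\begin{itemize}
\item[(III)] For each scheme $\mathsf s$ with template $\theta$, letter $a$ and colour $\gamma$, there is a scheme $\mathsf s^+$ with template $\theta^+$ as follows. If $(A,c)$ fits $\mathsf s$, $c(e)=\gamma$ and $u$ realises $\theta[A,c]$, then $(A,c^e)$ fits $\mathsf s^+$ and $(a,e)u$ realises $\theta^+[A,c^e]$.
\end{itemize}
The new shape has the unique colour $(\gamma,=)$. Over $\Dlt$, the colours in blocks before that of $\gamma$ are paired with $<$, and those in later blocks with $>$. The block $\Gamma$ of $\gamma$ is replaced by the three blocks $\Gamma\times\{<\}$, $\{(\gamma,=)\}$ and $\Gamma\times\{>\}$. Over $\Deq$, all the old colours are paired with $\neq$. Unique colours stay unique, and if $\gamma$ is unique then $(\gamma,=)$ is its only copy. The coloured sets which fit this shape are exactly the subsets of the sets $(A,c^e)$ as in (III), since a missing $e$ can always be inserted.

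It remains to check that, for $w$ over $A$ of length at most $K$, whether $w(a,e)u\in L$ depends only on the profile of $w$ under $c^e$. Consider two situations $(A,c,e,u,w)$ and $(A',c',e',u',w')$ with equal such profiles. The profile of $w(a,e)$ under $c$ then equals that of $w'(a,e')$ under $c'$. After applying an automorphism, we have $w=w'$ and $e=e'$, and $c$ and $c'$ agree on the set $B$ of data in $w(a,e)$. So $u$ and $u'$ have the same view on $B$, and (I) applies. This defines $\theta^+$ and proves (III).

The following step removes the additional colours.
\begin{itemize}
\item[(IV)] For every scheme $\mathsf s^+$ with template $\theta^+$, there are $\mathsf s'\in\mathcal S$ with template $\theta'$ and a map $h$ on colours such that, whenever $(A,c)$ fits $\mathsf s^+$, we have that $(A,h\circ c)$ fits $\mathsf s'$ and $\theta^+[A,c]=\theta'[A,h\circ c]$.
\end{itemize}
Let $B_n$ be the following coloured set, laid out block by block in increasing order. A unique colour is used once. Any other block contributes $n$ consecutive \emph{rounds}, each of which lists its colours in a fixed order. Then $B_n$ fits $\mathsf s^+$, and every fitting set embeds into $B_n$ for all large $n$.

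Given $n$, take $m$ large. As $\theta^+[B_m]$ is a view, (II) represents it by some $\mathsf s'\in\mathcal S$ and a fitting colouring $g$. By the pigeonhole principle, each block with rounds has $n$ of them which $g$ colours identically. These and the points with unique colours form a copy of $B_n$ on which $g$ is a function $h$ of the original colour. So $\mathsf s'$ and $h$ satisfy (IV) for all sets which embed into $B_n$. There are finitely many pairs $(\mathsf s',h)$, so one of them serves for infinitely many $n$, and hence for all fitting sets.

Finally, we build a colourer. By invariance, the views of $\varepsilon$ are described by a scheme with one colour, which is not unique. We add that scheme to $\mathcal S$. The colours of the colourer are the pairs of a scheme in $\mathcal S$ and one of its colours, and it starts with the pair just described. Let
\[
\tau\big(a,(\mathsf s,\gamma),(\mathsf s,\eta),\bowtie\big)=\big(\mathsf s',h(\eta,\bowtie)\big),
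\]
where $\mathsf s'$ and $h$ come from applying (III) to $\mathsf s,a,\gamma$ and then (IV). The values of $\tau$ which this does not define are never used. By induction on $u$, all values of $c_u$ have the same scheme, every finite set $A$ fits it, and its template gives the view of $u$ on $A$. For the step from $u$ to $(a,e)u$, apply (III) and (IV) to $A\cup\{e\}$. In particular, $u\in L$ iff the template contains the empty profile, which determines the accepting colours. We conclude by Lemma~\ref{l:colourer}.
\end{proof}

\section{Upper Bounds}
\label{s:upper}

We check that the automata have all the properties with respect to which we shall prove them maximal.

\begin{theorem}
\label{th:upper}
\begin{itemize}
\item[(a)] $\ARA$ is a decidable logic. For each $L$ in $\ARA$, satisfiability for $\LTL[L]$ is decidable.
\item[(b)] Over $\Deq$, $\ARA$ is closed under guarded quotients.
\end{itemize}
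\end{theorem}

\begin{proof}
For (a), complement is obtained by dualising and intersection by conjunction. An automaton can be launched at any position by taking the transition $\delta(q_I,a,=)$ with every $\mathsf{keep}$ replaced by $\mathsf{store}$. Launching it at every position gives $\G$. For a preimage, run the filter in the locations, launch the automaton at the first position which is not erased, and let it idle at erased positions. If all positions are erased, accept iff $q_I$ is final.

The usual translation from formulae to automata \cite[Theorem~4.1]{DL09} has a location for each subformula. It extends to $\LTL[L]$ by launching automata for the atoms $f^{-1}(L)$ and their negations. Decidability follows by Theorem~\ref{th:known}.

For (b), take a colourer for $L$. As at the start of the proof of Theorem~\ref{th:char}, whether $wu\in L$ for some nonempty $w$ over $A$ depends only on how many elements of $A$ have each colour under $c_u$, and it is monotone in those numbers. By Dickson's Lemma, the numbers matter only up to a fixed threshold. A colourer for $\partial L$ computes $c_u$ and whether $u\in L$. On the letters $\sharp$, it keeps $c_u$, marks the data that have been listed, and counts the newly marked data of each colour up to the threshold. The counts and the other finite control information are included in every colour.
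\end{proof}

\section{Lower Bounds}
\label{s:lower}

All reductions below are from the halting problem for Minsky machines started with zero counters, which is $\Sigma^0_1$-complete \cite{Min67}. The language $L$ is fixed, so a reduction may use any finite amount of information about it.

\subsection{Programs}

A \emph{program} over finitely many languages is a finite directed graph with an initial and a final location, whose edges carry instructions. It has a current datum $d$, data variables $x$, set variables $S$ and word variables $U,V$. The instructions are as follows, where $L$ is one of the languages:
\[
\begin{array}{llll}
\mathsf{choose}\ d & x:=d & d\bowtie x\,? & \\
S:=\emptyset & S:=S\cup\{d\} & d\in S\,? & d\notin S\,? \\
U:=\varepsilon \qquad U:=V & U:=(a,d)\,U & U\in L\,? & U\notin L\,?
\end{array}
\]
The first one picks $d$ nondeterministically, and a test blocks unless it is true. A run starts with $\mathsf{choose}$, with undefined data variables and with empty sets and words. The program \emph{halts} if some run reaches the final location.

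As in \cite[Theorem~5.2]{DL09}, runs can be encoded by words of transitions. Here they are written backwards.

\begin{lemma}
\label{l:programs}
From a program, one can compute a sentence $\phi_0\wedge\G\phi_1$ which is satisfiable iff the program halts. Here $\phi_0$ is in $\LTL(\X,\U)$, and $\phi_1$ is a Boolean combination of letters and of atoms $f^{-1}(L)$ for languages $L$ tested by the program.
\end{lemma}

\begin{proof}
Encode a run by listing its edges from last to first, each with the value of $d$ after it. The sentence $\phi_0$ says that the edges form a reversed path from the initial to the final location, and that ${\downarrow}\X{\uparrow^=}$ holds wherever the instruction is not $\mathsf{choose}$. Write $[\iota]$ for the disjunction of the edges with instruction $\iota$. At tests $d\bowtie x$ and $d\in S$ respectively, $\phi_0$ requires
\[
{\downarrow}\big(\neg[x:=d]\ \U\ ([x:=d]\wedge{\uparrow^{\bowtie}})\big),
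\qquad
{\downarrow}\big(\neg[S:=\emptyset]\ \U\ ([S:=S\cup\{d\}]\wedge{\uparrow^=})\big),
\]
and at tests $d\notin S$ it requires the negation of the latter.

Let $f_U$ be the filter whose states are the word variables and a sink, and which starts in $U$. In state $V$, it outputs $a$ on $V:=(a,d)V$, moves to $V'$ on $V:=V'$, and moves to the sink on $V:=\varepsilon$. It produces no other output. Then $f_U$ maps each suffix to the value of $U$ at that point of the run. Let $\phi_1$ say that $f_U^{-1}(L)$ holds at tests $U\in L$ and fails at tests $U\notin L$.
\end{proof}

A program can guess arbitrary words and finite sets. It can replace $S$ by a guessed subset, by filling a spare variable and exchanging the two names in its control. It cannot check that it has seen every element of a set, so we use the following substitute.

A \emph{sweep} of $S$ empties an auxiliary set $S'$. Any number of times, it then \emph{visits} a datum in $S\setminus S'$: it adds it to $S'$ and runs a given body. Over $\Dlt$, the visits must be in increasing order. At the end, $S$ is replaced by a subset of $S\cap S'$. Thus $S$ never grows, and every datum which remains in it has been visited. If the body does not block, the sweep can visit all of $S$ and leave it unchanged. After nested sweeps of $S$, every tuple of remaining data has been visited.

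\subsection{Infinite Width}

Adequate colourings are related to letter graphs \cite{Pet02}, and overlaying several copies of a structure to obtain wild behaviour is in the spirit of \cite{BL22}. We give a direct argument, which covers both domains and all arities.

A \emph{probe} $p$ is a data word with variables in place of data, and $p(\bar d)$ is its instance at a tuple $\bar d$. Given $u$, the \emph{value} of $p$ at $\bar d$ is the truth value of $p(\bar d)\,u\in L$. Data $x$ and $y$ are \emph{$k$-separated} for $u$ if there are a probe $p$ of length at most $k$ and a tuple $\bar z$ such that $(x,\bar z)$ and $(y,\bar z)$ have the same type, have no repeated entries, and give $p$ different values.

\begin{lemma}
\label{l:separated}
If $N_L(k)=\infty$, then there are words with arbitrarily large sets of pairwise $k$-separated data.
\end{lemma}

\begin{proof}
Suppose that such sets have at most $n$ elements. Fix $u$ and a finite set $A$.

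Over $\Dlt$, write $x\prec y$ if $x<y$ and they are not separated. This is transitive, because a tuple which avoids an interval also avoids its subintervals. By Dilworth's Theorem, $A$ is partitioned into at most $n$ chains, which we take as colours. Consider two increasing tuples with the same colours. Each can be turned into their pointwise minimum by changing entries one at a time from left to right. The tuple stays increasing, and each change is between data which are not separated. So the two tuples give each probe of length at most $k$ the same value, and the colouring is $k$-adequate.

Over $\Deq$, write $x\approx y$ if exchanging $x$ and $y$ in a word $w$ of length at most $k$ never affects whether $wu\in L$. This is an equivalence relation. Colouring by its classes is $k$-adequate, since words with equal profiles differ by a product of such exchanges. Now take $k+1$ data of which no two are separated, and let $x,y$ be among them. Given $w$, one of them, say $z$, does not occur in $w$. If $z\in\{x,y\}$, the exchange is a single replacement. Otherwise it is achieved by replacing $x$ by $z$, then $y$ by $x$, and then $z$ by $y$. Each replacement introduces a datum absent from the word, so $x\approx y$. By Ramsey's Theorem, the number of classes is bounded in terms of $n$ and $k$.

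In both domains, $N_L(k)$ is finite.
\end{proof}

A \emph{query} is a formula $\exists\bar z\,\psi(x,y,\bar z)$, where $\psi$ is a Boolean combination of comparisons between its variables, memberships of them in set variables, and conditions $p(x,y,\bar z)\,U\in L$ for probes $p$. Once finite sets and words are assigned to the set and word variables, it \emph{defines} a binary relation on $\Q$. Fixed data can be used as parameters, by means of singleton sets. Applying an automorphism to the assignment applies it to the relation.

\begin{lemma}
\label{l:paths}
If $L$ has infinite width, then a single query defines, under suitable assignments, the edge relations of arbitrarily long finite directed paths.
\end{lemma}

\begin{proof}
\emph{A homogeneous sequence.} By Lemma~\ref{l:separated}, for some $k$ and arbitrarily large $n$, there are $u$ and pairwise $k$-separated data $x_1<\dots<x_n$. Let $\bar z_{ij}$ be a witness for $i<j$. We repeatedly pass to subsequences by Ramsey's Theorem.

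First, all pairs may be assumed to use the same probe $p$, with $m\le k$ variables. Second, $(x_l,\bar z_{ij})$ may be assumed to have the type of $(x_i,\bar z_{ij})$ whenever $i<l<j$. Over $\Dlt$ this is automatic. Over $\Deq$ it says that $x_l$ does not occur in $\bar z_{ij}$, and the opposite cannot hold for all triples of a long sequence. Third, the value of $p$ at $(x_l,\bar z_{ij})$ either always differs from its value at $(x_i,\bar z_{ij})$, or always from its value at $(x_j,\bar z_{ij})$. Accordingly, for $1<i<n$, let $t(i)=(t_1(i),\dots,t_m(i))$ be $(x_i,\bar z_{in})$ or $(x_i,\bar z_{1i})$. Finally, we may assume:
\begin{itemize}
\item[(H1)] $\cmp(t_r(i),t_s(j))$ depends only on $r$, $s$ and the order relation between $i$ and $j$;
\item[(H2)] the value of $p$ at $(t_1(i_1),\dots,t_m(i_m))$ depends only on the order type of $(i_1,\dots,i_m)$.
\end{itemize}
There are finitely many possibilities for $p$ and these two dependencies. Fix one which occurs for arbitrarily long sequences. Since only the order of the indices matters, we may use any finite set of rationals as indices, with a suitable $u$.

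Let $\Phi(i_1,\dots,i_m)$ be the value in (H2). Let $P\subseteq\Q^m$ consist of the index tuples for which $(t_1(i_1),\dots,t_m(i_m))$ has the common type of the tuples $t(i)$. Comparing $(i,i,\dots,i)$ with $(l,i,\dots,i)$, for $l$ on the appropriate side of $i$, shows that $\Phi$ is not constant on $P$.

By (H1), each $t_r$ is constant or injective, and over $\Dlt$ it is monotone. Moreover, $t_r(i)\neq t_s(j)$ when $r\neq s$. Otherwise $i\neq j$, and varying $i$ shows that $t_r$ is constant, so that $t(j)$ has a repeated entry. Over $\Deq$, it follows that $P=\Q^m$. Over $\Dlt$, renumber the coordinates so that $t_1(i)<\dots<t_m(i)$. Then $P$ is given by the conditions $t_r(i_r)<t_{r+1}(i_{r+1})$. By (H1) and monotonicity, each of them is vacuous or equivalent to one of $i_r\le i_{r+1}$ and $i_r\ge i_{r+1}$. So in both domains, $P$ is convex and contains tuples with distinct entries.

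\smallskip\noindent
\emph{Matchings.} We claim that one query defines arbitrarily large relations $\{(a_l,b_l):1\le l\le n\}$, where the $2n$ data are distinct, and comparisons among them depend only on the names $a,b$ and the order relation between the subscripts.

Suppose first that $\Phi$ is not constant on the tuples in $P$ with distinct entries. Join two with different values by a segment. After perturbing its ends, it crosses the hyperplanes $i_r=i_s$ one at a time, and $\Phi$ changes at some crossing. Fix the other indices as at that crossing. Let $J$ be an open interval around the common value of $i_r$ and $i_s$ which contains none of them. For distinct $i_r,i_s\in J$, the tuple is in $P$. Exchanging $r$ and $s$ if necessary, $\Phi$ is true there iff $i_r<i_s$.

Choose $\alpha_1<\beta_1<\dots<\alpha_n<\beta_n$ in $J$, and let $a_l=t_r(\alpha_l)$ and $b_l=t_s(\beta_l)$. With the other entries as parameters, $p$ is true at $(a_l,b_{l'})$ iff $l\le l'$. Choosing $\beta_1<\alpha_1<\dots<\beta_n<\alpha_n$ instead gives $l<l'$. The tuple $(a_1,\dots,a_n,b_1,\dots,b_n)$ has the same type for both choices, by (H1) and membership in $P$. So, by an automorphism, both relations are obtained on the same data, using two words. Their difference, restricted by set variables to the $a_l$ and $b_{l'}$, is the required matching.

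Suppose now that $\Phi$ has a constant value $g$ on the tuples in $P$ with distinct entries. Among the tuples in $P$ with the other value, take one with as many distinct entries as possible. Let $R$ be the set of coordinates which share one of its repeated entries. Let $J$ be an open interval around that entry which contains none of the others. Keep the indices outside $R$ fixed, and let those in $R$ vary over $J$. By maximality, the tuple is in $P$ with $\Phi\neq g$ iff the indices in $R$ are all equal. In particular, $t_h$ is injective for $h\in R$.

Choose distinct $r,s\in R$ and $\alpha_1<\dots<\alpha_n$ in $J$, and let $a_l=t_r(\alpha_l)$ and $b_l=t_s(\alpha_l)$. The query says that $x$ and $y$ are the entries $r$ and $s$ of a tuple with three properties: its entries outside $R$ are the fixed parameters, each entry $h\in R$ belongs to the set $\{t_h(\alpha_1),\dots,t_h(\alpha_n)\}$, and it has the type of $t(i)$ and gives $p$ the value opposite to $g$. This proves the claim.

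\smallskip\noindent
\emph{Paths.} Suppose $\cmp(a_l,b_{l'})$ is independent of $l$ and $l'$, as it always is over $\Deq$. Then an automorphism maps $(a_l,b_l)$ to $(a_{l+1},b_l)$ for all $l<n$.

Otherwise the domain is $\Dlt$. Exchanging the names $a,b$ and reversing the subscripts if necessary, we have that $a_l<b_l$ and the $a_l$ increase. Then $a_l<b_{l'}$ for all $l\le l'$, so we must have $b_l<a_{l'}$ for $l<l'$. Hence $a_1<b_1<a_2<b_2<\cdots$, and an automorphism maps $(a_l,b_l)$ to $(b_l,a_{l+1})$ for all $l<n$.

One of these alternatives occurs for arbitrarily large $n$. So a second copy of the query, restricted by a set variable and possibly with $x,y$ exchanged, defines $\{(b_l,a_{l+1}):l<n\}$. The disjunction of the two copies defines the path $a_1,b_1,a_2,\dots,b_n$.
\end{proof}

\begin{theorem}
\label{th:width}
If $L$ has infinite width, then satisfiability for $\LTL[L]$ is $\Sigma^0_1$-hard.
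\end{theorem}

\begin{proof}
Take the query from Lemma~\ref{l:paths}. A program can evaluate $\psi$ on data variables, by prepending to copies of the word variables. For a finite set $T$, let $E_T$ be the relation defined by the query when all its variables range over $T$.

Given a Minsky machine, the program guesses an assignment and a set $T$. By nested sweeps of $T$, it checks that $\psi(x,y,\bar z)$ and $\psi(x',y,\bar z')$ imply $x=x'$. Afterwards $T$ does not change, and every datum has at most one $E_T$-predecessor.

The program then picks $o\in T$ and simulates the machine. Each counter is represented by a data variable, which is initially $o$. An increment moves it to an $E_T$-successor other than $o$. A decrement requires it to differ from $o$ and moves it to an $E_T$-predecessor. A zero test compares it with $o$.

By uniqueness of predecessors, a counter with value $j$ is always represented by the end of an $E_T$-walk of length $j$ which starts at $o$ and does not return there. So the simulation is faithful. If the machine halts, the program can halt by guessing a long enough path, with $T$ containing its vertices and witnesses for its edges. We conclude by Lemma~\ref{l:programs}.
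\end{proof}

\subsection{Infinite Depth}

A set variable can serve as a \emph{lossy counter}, whose value is its cardinality. An increment adds a new datum. A decrement chooses a member and passes to a subset without it. A zero test is replaced by emptying the set. Each of these is the exact operation, possibly accompanied by a \emph{loss}, that is, a further decrease. Every exact execution remains possible.

We shall also write programs \emph{with exact counters}, which have true zero tests and receive a number as input. The next lemma runs them under a budget which drops whenever a loss occurs. Detecting losses by computing a function and then its inverse is due to Schnoebelen (see \cite{Sch10}).

\begin{lemma}
\label{l:try}
From a program $\mathcal P$ with exact counters and a constant $\kappa$, one can compute an ordinary program $\mathsf{try}(\mathcal P)$ with a lossy counter $b$ which satisfies the following. It affects the variables of $\mathcal P$ only through the instructions of $\mathcal P$. If it is entered with $b=n$, then:
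\begin{itemize}
\item[(a)] it can only be left with $b\le n$;
\item[(b)] if it is left with $b=n$, it has performed a halting run of $\mathcal P$ on input $n$;
\item[(c)] it can perform any halting run of $\mathcal P$ on input $n$ whose counters stay at most $\kappa\cdot 2^{2^n}$, and be left with $b=n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x,y$ be lossy counters, and let $\mathcal R$ be a program which does not use $x$ and never ends with a greater $y$ than it started with. Define $W_{x,y}(\mathcal R)$ as follows, where doubling and halving are transfers through an auxiliary counter:
\begin{quote}
$y:=1$; \textbf{while} $x>0$ \{ $x:=x-1$; $y:=2y$ \};\\
$\mathcal R$;\\
\textbf{any number of times} \{ $y:=y/2$; $x:=x+1$ \}; $y:=y-1$
\end{quote}
If $x$ starts at $n$, then $2^xy$ starts at $2^n$. Neither a loop iteration nor $\mathcal R$ increases it, and the last decrement requires $y\ge1$. So $x$ ends at most $n$. If it ends at $n$, then $\mathcal R$ was both entered and left with $y=2^n$. Conversely, any such run of $\mathcal R$ extends to one which restores $x$.

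Now take a program with exact counters which starts with $z=2^{2^n}$ and its other counters zero, computes $n$, runs $\mathcal P$, and finally moves the contents of all its counters to $z$. We arrange that the sum of its counters is constant, by moving units to and from a reserve. Constant factors are absorbed by keeping remainders in the control, so the reserve suffices for the runs in (c). Let $\mathcal R$ execute this program with lossy counters, after emptying those other than $z$. Then $z$ cannot end above its initial value, and it regains that value only if there was no loss. Let $\mathsf{try}(\mathcal P)=W_{b,y}(W_{y,z}(\mathcal R))$.
\end{proof}

\begin{definition}
A \emph{verifier} for $L$ is a program with exact counters and with distinguished variables $U'$, $V'$ and $A'$. It never changes $U'$ or $V'$, changes $A'$ only by sweeps, and initialises its work variables. Moreover:
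\begin{itemize}
\item[(V1)] at the end of every halting run on input $n$, we have $\dist_{A'}(U',V')>n+1$;
\item[(V2)] for every $n$, there are values of $U',V',A'$ with finite distance on which it has a halting run on input $n$ that leaves them unchanged and keeps its counters $O(2^{2^n})$.
\end{itemize}
\end{definition}

Undecidability proofs for lossy counters, such as Mayr's \cite{May03}, exploit the fact that a computation which is repeated often enough must once be free of losses. There the repetitions come from infinite runs. In our finite runs, they are enforced by the language, and each stage certifies the pair of words which will enforce the next.

\begin{lemma}
\label{l:boot}
If $L$ has a verifier, then halting is $\Sigma^0_1$-hard for programs over $L$ and the languages which the verifier tests.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the verifier and $\mathcal M$ a Minsky machine, regarded as a program which ignores its input. Consider the program in Figure~\ref{f:boot}, with $\kappa$ large enough for (V2). The arguments of $\mathsf{force}$ do not touch $U$, $V$, $A$, $X$ or $Y$.

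\begin{figure}[ht]
\begin{tabbing}
\qquad\qquad\=\qquad\=\qquad\=\kill
\> $\mathsf{force}(\mathcal R)$:\\
\>\> $X:=U$; $Y:=V$;\\
\>\> \textbf{while} $X\in L\Leftrightarrow Y\in L$\\
\>\>\> \{ choose $a\in\Sigma$ and $d\in A$; $X:=(a,d)X$; $Y:=(a,d)Y$; $\mathcal R$ \}\\[1ex]
\> main program:\\
\>\> $b:=0$; guess $U,V,A$; check $U\in L\Leftrightarrow V\in L$;\\
\>\> \textbf{any number of times}\\
\>\>\> \{ guess $U',V',A'$; $\mathsf{force}(\mathsf{try}(\mathcal V))$;\\
\>\>\> \phantom{\{} $U:=U'$; $V:=V'$; $A:={}$a subset of $A'$; $b:=b+1$ \};\\
\>\> $\mathsf{force}(\mathsf{try}(\mathcal M))$
\end{tabbing}
\caption{Certifying larger and larger distances}
\label{f:boot}
\end{figure}

A completed execution of $\mathsf{force}(\mathcal R)$ has found a word over $A$ which distinguishes $U$ and $V$. So it has executed $\mathcal R$ at least $\dist_A(U,V)$ times. Suppose that $\mathsf{force}(\mathsf{try}(\mathcal P))$ is entered with
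\begin{equation}
\dist_A(U,V)>b \tag{$*$}
\end{equation}
and is completed. By Lemma~\ref{l:try}(a), one of the executions of $\mathsf{try}(\mathcal P)$ leaves $b$ unchanged. By Lemma~\ref{l:try}(b), it performs a halting run of $\mathcal P$ on the value which $b$ has at that time.

We claim that $(*)$ is an invariant of the main loop. It holds initially. In each iteration, by the observation above and (V1), there is a moment at which $\dist_{A'}(U',V')>b+1$. During the rest of $\mathsf{force}$, no $\mathsf{try}$ increases $b$ and $A'$ can only shrink, so that inequality still holds at its end. The assignments then restore $(*)$. Applying the observation to the last line, we get that if the program halts then so does $\mathcal M$.

Conversely, suppose $\mathcal M$ halts with its counters at most $2^{2^n}$. Start with the values from (V2) for input $0$. Perform $n$ iterations without losses, guessing each time the values from (V2) for input $b$. All the distances are finite, so each $\mathsf{force}$ can be completed by Lemma~\ref{l:try}(c), including the last one.
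\end{proof}

It remains to construct verifiers, which must rule out all short distinguishing words. With an order, a program can address the elements of a set by their ranks. Without one, it cannot control which element it is given.

\begin{theorem}
\label{th:depth}
Suppose $L$ has infinite depth. Satisfiability is $\Sigma^0_1$-hard:
\begin{itemize}
\item[(a)] over $\Dlt$, for $\LTL[L]$;
\item[(b)] over $\Deq$, for $\LTL[L]$, provided $L$ has bounded width;
\item[(c)] over $\Deq$, for every logic which contains $L$ and is closed under guarded quotients.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas~\ref{l:programs} and~\ref{l:boot}, it suffices to find a verifier which tests only $L$ in cases (a) and (b), and only languages of the logic in case (c). We first observe:
\begin{itemize}
\item[($\dagger$)] for every $\ell$, there are $u,v,A$ with $|A|\le\ell$ and $\dist_A(u,v)=\ell$.
\end{itemize}
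Indeed, take $u_0,v_0,A_0$ with finite distance at least $\ell$. Write a shortest distinguishing word over $A_0$ as $ww'$ with $|w|=\ell$. Let $u=w'u_0$ and $v=w'v_0$, and let $A$ be the set of data in $w$.

\smallskip\noindent
\emph{Case (a).} The verifier sweeps $A'$ and counts the visited data. Let $B$ be their set and $s=|B|$. In every later sweep of $A'$, it insists on making $s$ visits, so that sweep lists $B$ in increasing order. It can thus fetch the $j$th element of $B$ for any given $j$.

Using its counters, it enumerates all sequences over $\Sigma\times\{1,\dots,s\}$ of length at most $n+1$. It prepends each corresponding word to copies of $U'$ and $V'$, and checks that it does not distinguish them. Since finally $A'\subseteq B$, we have (V1). For (V2), use ($\dagger$) with $\ell=n+2$. The counters are then $2^{O(n\log n)}$.

\smallskip\noindent
\emph{Case (b).} Let $N$ bound the width. Call $x$ and $y$ \emph{twins} for $(u,v)$ if, for every word $w$, exchanging them in $w$ affects neither whether $wu\in L$ nor whether $wv\in L$. This is an equivalence relation on $\Q$, and it has at most $N^2$ classes. To see the bound, take representatives of finitely many classes, with words witnessing that they are not twins. Colour all the data involved adequately for $u$ and for $v$. The representatives must receive distinct pairs of colours.

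A program can confirm that two data are not twins, by guessing $w$ and building both its versions at once. It cannot directly confirm that they are twins, so we use an extremal choice. Let $s$ be greatest such that the finite distances are unbounded on pairs with exactly $s$ classes. Let $K_0$ bound the finite distances on pairs with more classes. On input $n$, the verifier proceeds as follows.
\begin{enumerate}
\item By nested sweeps of $A'$, it checks that $\dist_{A'}(U',V')>K_0$.
\item It guesses $r_1,\dots,r_s$ and confirms that no two are twins. It sweeps $A'$ and puts each visited datum into one of the sets $A_1,\dots,A_s$. Before using $A_i$, it confirms that the datum is not a twin of any $r_j$ with $j\neq i$.
\item For each $i$, it chooses and counts a set $B_i\subseteq A_i$ of at most $n+1$ data. If there are fewer than $n+1$, it removes $A_i\setminus B_i$ from $A'$ by a sweep. Let $B=B_1\cup\dots\cup B_s$.
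\item It executes all plans of at most $n+1$ moves, as described next.
\end{enumerate}

A plan acts on copies of $U'$ and $V'$, and on a partition of $B$ into $N^2$ numbered and possibly empty parts, which starts as $B_1,\dots,B_s,\emptyset,\dots,\emptyset$. A \emph{move} specifies a letter $a$, a part, and two distinct numbers up to $N^2+1$. If the specified part is empty, the plan is abandoned. Otherwise an arbitrary element $x$ is taken out of it to form a new part, and $(a,x)$ is prepended to both words. The verifier checks that they agree on membership in $L$. It then merges the two parts with the given numbers and renumbers the parts. The sizes of all these sets are kept in exact counters, so they can be copied and merged without omissions.

For (V2), take a pair with exactly $s$ classes and a set over which its distance is finite and exceeds both $K_0$ and $n+1$. All the checks can be passed without shrinking the set, and the counters are $2^{O(n)}$.

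For (V1), consider a halting run. If $(U',V')$ has more than $s$ classes, step 1 shows that the distance is infinite. Otherwise, step 2 ensures that each $A_i$ consists of twins. By step 3, exchanges of twins turn every word of length at most $n+1$ over the final $A'$ into one over $B$. So it suffices to refute $\dist_B(U',V')\le n+1$. That distance is positive by step 1.

Call \emph{situation} the current partition together with the sets $\{w:wu\in L\}$ and $\{w:wv\in L\}$ for the current words $u,v$. Suppose that every part consists of twins and that $0<\dist_B(u,v)<\infty$. Let $(a,y)$ be the last position of a shortest distinguishing word over $B$. Prepending $(a,y)$ decreases the distance by $1$, and twins other than $y$ remain twins. Among the resulting $N^2+1$ parts, one is empty or two lie in the same class. So some merge keeps every part within a class.

If this move is executed with another element $x$ of the part of $y$, the resulting situation differs only by the exchange of $x$ and $y$, because that exchange fixes the old situation. By induction, there is a plan of $\dist_B(U',V')$ moves whose every execution reaches distance $0$. If it had at most $n+1$ moves, step 4 would have blocked.

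\smallskip\noindent
\emph{Case (c).} Take new letters $\bullet$, $\$$ and $\mathsf{in}$, and two tagged copies of $\Sigma$. For a word $z$ over $\mathsf{in}$ and the tagged letters, let $z_1$ and $z_2$ be its subwords with tags $1$ and $2$, with the tags removed. Let $L'$ consist of all words
\[
(a_1,d_1)(\bullet,e_1)\cdots(a_\ell,d_\ell)(\bullet,e_\ell)\,(\$,d)\,z
\]
with $\ell\ge0$, $a_i\in\Sigma$ and $z$ as above, such that:
\begin{itemize}
\item every $d_i$ occurs in $z$ with the letter $\mathsf{in}$, no $e_i$ does, and the $e_i$ are distinct;
\item $(a_1,d_1)\cdots(a_\ell,d_\ell)$ distinguishes $z_1$ and $z_2$.
\end{itemize}
The format and the first condition are expressible in $\LTL(\X,\U)$. The second is a Boolean combination of two preimages of $L$ under filters. So $L'$ and $\partial L'$ belong to the logic.

When the program in Figure~\ref{f:boot} guesses $U'$ and $V'$, let it also build a word $z$ with $z_1=U'$ and $z_2=V'$. This does not affect the proof of Lemma~\ref{l:boot}. The verifier works on a copy of $z$. It sweeps $A'$, prepending $(\mathsf{in},d)$ for each visited $d$, and then prepends $\$$ with any datum. It sweeps $A'$ again, prepending $(\sharp,d)$ for each visited $d$. Let $B$ be the set visited the second time. It then prepends $(\sharp,e)$ for $n+1$ distinct data $e$ not visited in the first sweep. Finally, it checks that the result is not in $\partial L'$.

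That check says precisely that $\dist_B(U',V')>n+1$. Since finally $A'\subseteq B$, we have (V1), and ($\dagger$) gives (V2).
\end{proof}

\section{Maximality}
\label{s:max}

\begin{theorem}
\label{th:ordered}
For every language $L$ over $\Dlt$, the following are equivalent:
\begin{itemize}
\item[(a)] $L$ is in $\ARA$;
\item[(b)] satisfiability for $\LTL[L]$ is decidable;
\item[(c)] $L$ belongs to some decidable logic.
\end{itemize}
If they fail, satisfiability for $\LTL[L]$ is $\Sigma^0_1$-hard. In particular, $\ARA$ is the largest decidable logic over $\Dlt$ in the sense of Definition~\ref{d:logic}.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:upper}, (a) implies (b) and (c). If (a) fails, then $L$ has infinite width or infinite depth by Theorem~\ref{th:char}. Theorem~\ref{th:width} or Theorem~\ref{th:depth}(a) then gives hardness for $\LTL[L]$. The sentences used are those of Lemma~\ref{l:programs}, which translate effectively into every logic that contains $L$. So (c) fails as well.
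\end{proof}

Before turning to $\Deq$, we record a consequence which concerns expressiveness only.

\begin{corollary}
\label{c:invariant}
If a language over $\Deq$ is recognised by an automaton in $\ARA$ with order comparisons, then it is recognised by one with equality comparisons only.
\end{corollary}

\begin{proof}
The language $L$ has finite depth by Theorem~\ref{th:char} over $\Dlt$. The logic $\LTL[L]$ over $\Deq$ is a fragment of that over $\Dlt$, which is decidable by Theorem~\ref{th:upper}. So $L$ has finite width over $\Deq$ by Theorem~\ref{th:width}. Now apply Theorem~\ref{th:char} over $\Deq$.
\end{proof}

\begin{theorem}
\label{th:equality}
For every language $L$ over $\Deq$, the following are equivalent:
\begin{itemize}
\item[(a)] $L$ is in $\ARA$ over $\Deq$;
\item[(b)] satisfiability for $\LTL[L]$ with order comparisons is decidable;
\item[(c)] $L$ belongs to some decidable logic over $\Deq$ which is closed under guarded quotients.
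\end{itemize}
If the width of $L$ over $\Deq$ is either bounded or infinite, they are also equivalent to:
\begin{itemize}
\item[(d)] satisfiability for $\LTL[L]$ over $\Deq$ is decidable.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:upper}, (a) implies the others. By Theorem~\ref{th:ordered} and Corollary~\ref{c:invariant}, (b) implies (a). Each of (c) and (d) implies finite width, by Theorem~\ref{th:width} and the form of the sentences in Lemma~\ref{l:programs}. Finite depth follows from (c) by Theorem~\ref{th:depth}(c), and from (d) and the extra assumption by Theorem~\ref{th:depth}(b). Then Theorem~\ref{th:char} gives (a).
\end{proof}

A language which ignores data has width $1$. By considering words with a single datum, it is in $\ARA$ iff it is regular. So we have the following for the logic of \cite{DL09}, with neither order nor quotients.

\begin{corollary}
Let $L$ consist of the data words whose sequence of letters belongs to a given set $L_0\subseteq\Sigma^*$. Satisfiability for $\LTL[L]$ over $\Deq$ is decidable iff $L_0$ is regular.
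\end{corollary}

\begin{remark}
Closure under $\G$ cannot be dropped from Definition~\ref{d:logic}. Consider Boolean combinations of automata in $\ARA$ and one-way deterministic automata with any number of registers. They satisfy the other requirements. Their nonemptiness is decidable, because so is inclusion of a nondeterministic register automaton in an automaton in $\ARA$ \cite{DL09,FHL10}. Yet they define the language $L_2$ of Example~\ref{ex:two}.
\end{remark}

\section{Conclusion}
\label{s:concl}

Figure~\ref{f:table} collects what Theorems~\ref{th:char}, \ref{th:upper}, \ref{th:width} and~\ref{th:depth} say about adding an arbitrary language to $\LTL(\X,\U)$. A dash marks a combination which no language has. The decidable entries are exactly the languages in $\ARA$.

\begin{figure}[ht]
\begin{center}
\begin{tabular}{r|c|c|c|c|}
& \multicolumn{2}{c|}{ordered data} & \multicolumn{2}{c|}{equality only}\\
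depth & finite & infinite & finite & infinite\\ \hline
bounded width & decidable & $\Sigma^0_1$-hard & decidable & $\Sigma^0_1$-hard\\ \hline
finite, unbounded width & -- & $\Sigma^0_1$-hard & -- & open\\ \hline
infinite width & $\Sigma^0_1$-hard & $\Sigma^0_1$-hard & $\Sigma^0_1$-hard & $\Sigma^0_1$-hard\\ \hline
\end{tabular}
\end{center}
\caption{Satisfiability for $\LTL[L]$ over finite data words}
\label{f:table}
\end{figure}

The open entry becomes $\Sigma^0_1$-hard once order comparisons or guarded quotients are available. We do not know whether it is undecidable without either. Our results also leave aside formalisms which do not contain $\LTL(\X,\U)$, such as two-variable logic \cite{BDMSS11}.

\end{document}
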